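\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage{framed}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\definecolor{shadecolor}{rgb}{.95,.95,.95}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathsf{T}}

\title{A Counting Proof of Identifiability\\ for Mixture Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In mixture matrix completion (MMC), every observed entry of a matrix is taken from one of several rank-$r$ matrices, and we are not told which. Pimentel-Alarc\'on's identifiability theorem says that a generic component can be recovered once its sampling pattern contains $r+1$ blocks with a certain expansion property. Its proof rests on earlier theorems about finite completability and about subspace clustering with missing data. We give a short proof that needs neither. The only outside tools are Hall's marriage theorem and the fact that a field with $s$ generators has transcendence degree at most $s$. The proof shows that $r$ blocks are enough. When all components are sampled in this way, the same count shows that the mixture is unique within the model.
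\end{abstract}

\section{Introduction}
Mixture matrix completion (MMC) asks us to separate and complete several low-rank matrices whose entries have been interleaved in one partially observed matrix. The danger is a \emph{false} component: a low-rank matrix that agrees with a few entries from each of the true ones. The main theorem of Pimentel-Alarc\'on \cite[Theorem 1]{mmc} gives a deterministic sampling condition under which true components can be told from false ones. This paper proves that theorem from first principles.

\medskip
\noindent{\bf Related Work.}
The proof in \cite{mmc}, the only one we know of, has two stages. First, $r$ blocks of columns are shown to leave finitely many completions, by the characterization of finite completability of Pimentel-Alarc\'on, Boston and Nowak \cite{lrmc}. Then a further block removes the false completions, by a theorem of Pimentel-Alarc\'on and Nowak \cite{scmd}. That theorem concerns mixtures of whole columns, and \cite{mmc} restates it for mixtures of entries. Nearly all the work lies in these two imported results. Tsakiris \cite{plucker} later pointed out that the algebraic geometry in \cite{lrmc} needs revisiting, and proved completability theorems for a single matrix using Pl\"ucker coordinates \cite{plucker,matroid}.

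Several of our ingredients come from earlier work. The block condition, as a test that incomplete vectors share a subspace, appears in \cite{lie}. Sparse normal vectors are used in \cite{lie,subspace}. For one component our Lemma \ref{alignedLem} follows from \cite[Lemma 2]{subspace}, and for one block it is close to the main theorem of \cite{lie}. In proving it we build a subspace from a generic sparse matrix with nonzero maximal minors. This construction is due to Sturmfels and Zelevinsky \cite{sz}, and its justification by Hall's theorem is standard in coding theory \cite{dau}. Algebraic independence is also an established tool in matrix completion \cite{ktt}. What we add is the trade-off in Lemma \ref{accidentalLem}, which lets one count replace both stages.

\medskip
\noindent{\bf Paper contributions.}
\begin{itemize}[leftmargin=0.4cm]
\item[--] {\bf A short, self-contained proof.} Two lemmas and a one-line count give the theorem. We never show that a set of completions is finite. Degenerate candidate subspaces and columns with mixed entries need no separate treatment.
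\item[--] {\bf One block fewer.} The count uses $r$ blocks, where \cite{mmc} assumes $r+1$.
\item[--] {\bf Uniqueness of the mixture.} The count also excludes rival mixtures that are not generic and do not satisfy the block condition.
\end{itemize}

\section{Problem Statement}
Fix $1\le r<d$ and $n\ge r$. The unknowns are rank-$r$ matrices $X^1,\dots,X^K\in\R^{d\times n}$ and disjoint patterns $\Omega^1,\dots,\Omega^K\in\{0,1\}^{d\times n}$. We identify a pattern with its set of nonzero positions, and write $\Omega$ for the union of the $\Omega^k$. The data matrix $X_\Omega$ equals $X^k$ on $\Omega^k$ and is missing outside $\Omega$. The \emph{observed columns} of $X^k$ are those in which $\Omega^k$ is nonzero. These are the columns we want to recover.

Let $S^k$ be the column space of $X^k$. An $r$-dimensional subspace of $\R^d$ is \emph{false} if it is none of $S^1,\dots,S^K$. A \emph{piece} $p$ is a set of $r+1$ observed positions in one column, and $\omega_p$ denotes its set of rows. A subspace \emph{fits} $p$ if one of its vectors takes the observed values of $p$ on $\omega_p$. A \emph{block} is a set of $d-r+1$ pieces, from distinct columns, such that
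\begin{itemize}
\item[$(\dagger)$] for $1\le m\le d-r$, any $m$ of the pieces together cover at least $m+r$ rows.
\end{itemize}
This is condition $(\dagger)$ of \cite{mmc}. Pieces, blocks and fitting are all defined from $X_\Omega$ and $r$ alone. In particular, a piece may mix entries of different components.

\subsection{The Subtleties of Identifiability}
The proof in \cite{mmc} establishes identifiability in the following sense: an exhaustive search, which sees only $X_\Omega$ and $r$, finds the observed columns of $X^k$ and finds nothing false. (The label $k$ itself cannot be recovered.) We use the search below.
\begin{enumerate}
\item[(i)] List the $r$-dimensional subspaces that fit all the pieces of some $r$ blocks lying in disjoint sets of columns.
\item[(ii)] For each listed subspace $S$, return the pieces that $S$ fits, each extended to a vector of $S$.
\end{enumerate}
The test in \cite{mmc} asks for $r+1$ blocks. Whatever passes that test also passes ours, so our proof justifies that search as well.

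One may also read identifiability as saying that no other mixture produces $X_\Omega$. We prove this version too. It requires some restriction on the rival patterns, as the next example shows.

\begin{example}\label{rivalEg}
Let $K=2$, and let $\Omega^1$ and $\Omega^2$ occupy disjoint sets of columns, with $r+1$ entries in each. Take any two $r$-dimensional subspaces in general position. In every observed column, assign $r$ entries to the first subspace and the remaining entry to the second. Both subspaces can match the entries assigned to them, however many columns there are.
\end{example}

\section{Main Theoretical Results}
We work under the two assumptions of \cite{mmc}.

\begin{shaded*}
\begin{itemize}
\item[{\bf (A1)}] For every $k$, each nonzero column of $\Omega^k$ has exactly $r+1$ ones.
\item[{\bf (A2)}] The matrices $X^1,\dots,X^K$ are independent, and each has a density on the manifold of $d\times n$ matrices of rank $r$.
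\end{itemize}
\end{shaded*}

Theorem 1 of \cite{mmc} assumes $r+1$ blocks in $\Omega^k$. It follows from the next theorem by discarding one of them. All proofs are in Appendix \ref{proofApx}.

\begin{framed}
\begin{theorem}\label{mainThm}
Under {\bf A1} and {\bf A2}, the following holds with probability one. If $\Omega^k$ contains $r$ blocks lying in disjoint sets of columns, then all the observed columns of $X^k$ are identifiable. More precisely, the search returns $\Omega^k$ and the observed columns of $X^k$ for every such $k$, and it returns nothing else.
\end{theorem}
\end{framed}

The idea is that a subspace $S$ can fit a piece for two reasons. It may share with a true subspace the linear relation that the piece satisfies. Or it may fit by accident, which uses up one of its parameters. If the shared relations span $\rho$ dimensions, then $S$ has only $r(d-r-\rho)$ parameters left for accidents. If $S$ is false, the shared relations explain at most $\rho$ pieces in each block. So in $r$ blocks a false subspace fits at most $r(d-r)$ pieces, whatever the value of $\rho$, and this is too few.

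\begin{remark}
The proof of Theorem \ref{mainThm} uses {\bf A1} only to write $\Omega^k$ as a union of pieces. Without {\bf A1}, the search still recovers every column of $X^k$ with at least $r+1$ observations, provided $\Omega^k$ contains the $r$ blocks. This covers the extension in \cite[Remark 2]{mmc}.
\end{remark}

Our second result gives uniqueness of the whole mixture. Of the rival patterns it asks only {\bf A1}, which cannot simply be dropped, by Example \ref{rivalEg}.

\begin{framed}
\begin{theorem}\label{uniqueThm}
Assume {\bf A1} and {\bf A2}, and let every $\Omega^k$ satisfy the condition of Theorem \ref{mainThm}. The following holds with probability one. Let $\tilde X^1,\dots,\tilde X^K$ be any real matrices of rank at most $r$ that produce the same $X_\Omega$ through disjoint patterns $\tilde\Omega^1,\dots,\tilde\Omega^K$ satisfying {\bf A1}. Then, after relabeling, $\tilde\Omega^k=\Omega^k$ for every $k$, and $\tilde X^k$ equals $X^k$ on its observed columns.
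\end{theorem}
\end{framed}

\appendix
\section{Proofs}\label{proofApx}
We use two textbook facts.
\begin{itemize}
\item[(T)] A field generated by $s$ elements over a subfield $F$ contains at most $s$ elements that are algebraically independent over $F$ \cite[Ch.~VIII, \S1]{lang}.
\item[(H)] Let the nonzero entries of a real matrix be algebraically independent over $\Q$. If, for every $m$, any $m$ columns have at least $m$ nonzero rows, then the columns are linearly independent.
\end{itemize}
Fact (H) is Hall's theorem \cite{hall}: a matching of the columns to distinct rows gives a monomial of a maximal minor, and no other term cancels it.

\medskip
\noindent{\bf Genericity.}
Outside a null set, a rank-$r$ matrix has smooth coordinates $(V^k,\Theta^k)$ given by
\[
X^k=U^k\Theta^k,\qquad U^k=\begin{bmatrix}I\\ V^k\end{bmatrix},\qquad
V^k\in\R^{(d-r)\times r},\quad \Theta^k\in\R^{r\times n}.
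\]
By {\bf A2}, the entries of all the $V^k$ and $\Theta^k$ have a joint density. There are countably many nonzero polynomials over $\Q$, each vanishing on a null set. So these entries are almost surely algebraically independent over $\Q$. We assume this from now on, and the rest of the argument is deterministic.

For a set $\omega$ of $r+1$ rows, let $a^k_\omega\in\R^d$ be zero outside $\omega$, and let its entries on $\omega$ be the $r\times r$ minors of those rows of $U^k$, with alternating signs. By Laplace expansion, $a^k_\omega\perp S^k$. We call these vectors \emph{normals}. Since no nonzero integer polynomial vanishes at our parameters:
\begin{itemize}
\item[(G1)] Any $r$ rows of $U^k$ are linearly independent. Hence a nonzero vector supported in $\omega$ and orthogonal to $S^k$ is a multiple of $a^k_\omega$, and its support is all of $\omega$.
\item[(G2)] If $\ell\ne k$, then $a^\ell_\omega$ is not orthogonal to $S^k$.
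\item[(G3)] No entry of $X^k$ is zero.
\end{itemize}

A piece $p$ is \emph{pure, of type $k$}, if $p\subseteq\Omega^k$. Its normal is then $a_p:=a^k_{\omega_p}$. Suppose that a subspace $S$ fits a piece $p$. We say that $p$ is \emph{aligned} with $S$ if $p$ is pure and $a_p\perp S$. Otherwise $p$ is \emph{accidental} for $S$. There is one lemma for each kind of piece.

\begin{lemma}\label{accidentalLem}
Let $S$ be an $r$-dimensional subspace orthogonal to $\rho$ linearly independent normals. Then at most $r(d-r-\rho)$ columns contain a piece that is accidental for $S$. In particular, $S^k$ fits exactly the pieces of type $k$.
\end{lemma}

\begin{proof}
Let $F$ be the field generated over $\Q$ by the entries of $V^1,\dots,V^K$. The orthogonal complement of the $\rho$ normals contains $S$ and has a basis matrix $G\in F^{d\times(d-\rho)}$. So $S$ has a basis matrix $GZ$, where $Z\in\R^{(d-\rho)\times r}$ and some $r$ rows of $Z$ form the identity. Adjoin the other $t:=r(d-r-\rho)$ entries of $Z$ to $F$, and call the resulting field $E$. Then $S$ has a basis in $E^d$.

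Let $p$ be an accidental piece in column $j$. Since $|\omega_p|>r$, some nonzero $b\in E^d$ is supported in $\omega_p$ and orthogonal to $S$. Write $b=b^1+\dots+b^K$, where $b^k$ keeps the coordinates $i$ with $(i,j)\in\Omega^k$. Let $\theta^k_j$ be column $j$ of $\Theta^k$. Because $S$ fits $p$,
\begin{equation}\label{relationEq}
\sum_{k=1}^K \big((b^k)^\T U^k\big)\,\theta^k_j=0 .
\end{equation}
The coefficients of this relation lie in $E$, and they are not all zero. Indeed, choose $k$ with $b^k\ne0$. If $(b^k)^\T U^k=0$, then by (G1) the support of $b^k$ is all of $\omega_p$. Then $p$ has type $k$ and $b=b^k$ is a multiple of $a_p$, so $p$ is aligned, contrary to its choice.

Thus \eqref{relationEq} expresses one entry of $\theta^1_j,\dots,\theta^K_j$ in terms of the others, over $E$. Different columns involve different entries. So if $m$ columns contain accidental pieces, the field $E(\Theta^1,\dots,\Theta^K)$ is generated over $F$ by $t+Krn-m$ elements. It contains the $Krn$ entries of the $\Theta^k$, which are algebraically independent over $F$. By (T), $m\le t$.

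For the last claim, $S^k$ is orthogonal to the $d-r$ independent normals $a^k_{\{1,\dots,r,i\}}$, $i>r$. Hence every piece it fits is aligned, and has type $k$ by (G2). Conversely, $S^k$ fits every piece of type $k$, since it contains the columns of $X^k$.
\end{proof}

The second lemma bounds the aligned pieces. It is the only place where $(\dagger)$ is used. To show that normals are independent, we choose independent vectors first, and then build subspaces that have them as normals.

\begin{lemma}\label{alignedLem}
Let $P$ be a set of pieces aligned with a false subspace $S$. Suppose that, for each $k$, the pieces of type $k$ in $P$ all belong to one block $B_k$. Then the normals $a_p$, $p\in P$, are linearly independent.
\end{lemma}

\begin{proof}
Suppose not, and shrink $P$ to a minimal set with dependent normals. To every piece $p$ of $X_\Omega$ attach a vector $b_p\in\R^d$ with support $\omega_p$, choosing all the nonzero entries to be algebraically independent over $\Q$.

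\emph{The vectors $b_p$, $p\in P$, are independent.} A proper subset of $P$ has independent normals, so it covers at least as many rows as it has pieces. Let $R$ be the set of rows covered by all of $P$. The normals span a subspace of $\R^R$ of dimension $|P|-1$. It is orthogonal to the restriction of $S$ to $R$, which is nonzero by (G3), because $S$ fits the pieces of $P$. Hence $|R|\ge|P|$, and (H) applies.

\emph{They are the normals for some value of the parameters, up to scale.} Fix a type $k$ that occurs in $P$. At most $d-r$ pieces of $P$ have this type. Otherwise $d-r$ of them would have independent normals, by minimality. These normals are orthogonal to both $S$ and $S^k$, which would force $S=S^k$.

We can therefore choose $d-r$ pieces of $B_k$ that include all the pieces of type $k$ in $P$. Their vectors $b_p$ form a $d\times(d-r)$ matrix. By $(\dagger)$ and (H), deleting any $r$ rows leaves an invertible matrix. So the orthogonal complement of these vectors has dimension $r$, and none of its nonzero vectors vanishes on $r$ coordinates. It thus has a basis $\left[\begin{smallmatrix}I\\ \hat V^k\end{smallmatrix}\right]$ in which any $r$ rows are independent. As in (G1), substituting $\hat V^k$ for $V^k$ turns $a_p$ into a nonzero multiple of $b_p$, for every $p\in P$ of type $k$.

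Make these substitutions for all types at once. The matrix $[a_p]_{p\in P}$ acquires independent columns. So one of its $|P|\times|P|$ minors is a nonzero integer polynomial in the entries of $V^1,\dots,V^K$. By algebraic independence, this minor is nonzero at the true parameters too, a contradiction.
\end{proof}

It remains to add the two bounds.

\begin{proof}[\textbf{Proof of Theorem \ref{mainThm}}]
Let $S$ be a false subspace, and let $\rho$ be the dimension of the span of the normals of all the pieces aligned with $S$. Take any $r$ blocks lying in disjoint sets of columns. By Lemma \ref{alignedLem}, each block has at most $\rho$ aligned pieces. By Lemma \ref{accidentalLem}, the blocks have at most $r(d-r-\rho)$ accidental pieces in total. So the number of their pieces that $S$ fits is at most
\begin{equation}\label{countEq}
r\rho+r(d-r-\rho)\;=\;r(d-r)\;<\;r(d-r+1).
\end{equation}
The right side is the number of pieces in the blocks. Hence step (i) lists no false subspace.

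By Lemma \ref{accidentalLem}, $S^k$ fits exactly the pieces of type $k$. So it is listed exactly when $\Omega^k$ contains $r$ blocks in disjoint sets of columns. By {\bf A1}, the pieces that step (ii) then returns are the nonzero columns of $\Omega^k$. By (G1), each has only one extension to a vector of $S^k$, namely the corresponding column of $X^k$.
\end{proof}

For Theorem \ref{uniqueThm} we apply the same count to each rival component.

\begin{proof}[\textbf{Proof of Theorem \ref{uniqueThm}}]
Put $N=r(d-r+1)$. In each $\Omega^k$ fix blocks $B^k_1,\dots,B^k_r$ lying in disjoint sets of columns. Call a piece \emph{spare} if it is pure and belongs to none of these blocks. By {\bf A1}, the pure pieces partition $\Omega$, so there are $|\Omega|/(r+1)-KN$ spare pieces. The nonzero columns of the rival patterns also partition $\Omega$ into $|\Omega|/(r+1)$ pieces. Let $P_\ell$ be the set of those that come from $\tilde\Omega^\ell$ and are not spare. Then
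\begin{equation}\label{totalEq}
|P_1|+\dots+|P_K|\ge KN .
\end{equation}

Choose an $r$-dimensional subspace $\tilde S^\ell$ containing the columns of $\tilde X^\ell$. It fits the pieces of $P_\ell$, which lie in distinct columns. Suppose first that $\tilde S^\ell$ is false, and define $\rho$ as in the previous proof. The aligned pieces of $P_\ell$ lie in the $r$ sets $B^1_\tau\cup\dots\cup B^K_\tau$, $1\le\tau\le r$. By Lemma \ref{alignedLem}, each of these sets contains at most $\rho$ of them. Lemma \ref{accidentalLem} and \eqref{countEq} now give $|P_\ell|<N$. Suppose instead that $\tilde S^\ell=S^k$. Then Lemma \ref{accidentalLem} gives $\tilde\Omega^\ell\subseteq\Omega^k$. Hence $P_\ell\subseteq B^k_1\cup\dots\cup B^k_r$, and $|P_\ell|\le N$.

By \eqref{totalEq}, every $\ell$ falls in the second case, with $P_\ell=B^k_1\cup\dots\cup B^k_r$. The sets $P_\ell$ are disjoint, so $\ell\mapsto k$ is a permutation. After relabeling, $\tilde S^k=S^k$ and $\tilde\Omega^k\subseteq\Omega^k$ for all $k$. Both families of patterns partition $\Omega$, so $\tilde\Omega^k=\Omega^k$. Finally, (G1) shows that $\tilde X^k$ equals $X^k$ on its observed columns.
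\end{proof}

\end{document}
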